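# A Short Proof of Regional Admissibility-Preserving Tracking for Strict-Feedback Systems with Asymmetric Actuator Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the regional tracking theorem of Kumar, Kumar, and Sinha for *Admissibility-Preserving Control* (APC). The theorem concerns a known smooth strict-feedback plant with nonvanishing gains, a bounded reference with bounded derivatives, and initial errors in an APC-compatible Lyapunov sublevel. The original argument combines an open-loop invariance theorem for the actuator with a bootstrap on the commanded input. We need neither. The closed-loop input rate is affine in the input, and compatibility fixes its sign at two input values. These two signs confine the input. Under the original hypotheses, we obtain forward completeness, the same compact input interval, bounded signals, and exponential tracking. The printed decay exponent is too large by a factor of two, and we prove the sharp one. We also treat a weaker compatibility condition and time-varying output constraints.

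## I. Introduction

A tracking guarantee is useful in a safety-critical system only if the actuator can supply the input that it calls for. When the feedback law divides by a gain that vanishes at the actuator limits, keeping the input away from those limits is also necessary for the closed loop to be well defined.

Bounded inputs have been handled in several ways. Nested saturations stabilize integrator chains [2], and backstepping has been adapted to bounded controls and control rates [3]. Smooth saturation models have been combined with Nussbaum gains [4]. Integral control barrier functions make the input a state and treat its bounds as an invariance requirement [5].

Kumar, Kumar, and Sinha [1] generate the input through an *Admissibility-Preserving Input Realization* (APIR) and design its command by backstepping. Their main result, "Compatible regional tracking and actuator admissibility" [1, Theorem 4], is proved through a circular chain of estimates. A command bound confines the input by an open-loop theorem. Confinement makes the APIR gain positive, so the errors decay, and compatibility then returns the command bound. A continuation argument closes the circle. Since the bound is returned without strict improvement, that step needs additional care when it is attained. We know of no other proof.

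The argument below has no such circle: the errors decay, hence the input is confined, hence the command is bounded. The contributions are as follows.

- The tracking theorem is proved from one Lyapunov identity and the signs of an affine function at two points (Theorem 1). No result of [1] is invoked.
- The conclusions are shown to persist when compatibility is imposed only on error–input pairs that come from an actual state (Proposition 2). The same proof covers the output-constrained design of [1] (Corollary 1).
- The factor $e^{-2\vartheta_1t}$ printed in [1, Theorem 4] is corrected to $e^{-\vartheta_1t}$, which is what the Lyapunov inequality in [1] gives. An explicit example shows that no larger rate holds in general.

The controller and the compatibility condition are due to [1]. The Lyapunov identity and the triangular change of coordinates are standard in backstepping [6]. Deducing invariance from the sign of a vector field is classical [7], and [1] does so for the open-loop APIR. What is new here is that the affine structure supplies the required sign in closed loop, before any bound on the command is known.

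## II. Problem Formulation

The plant is
$$
\dot x_i=f_i(\bar x_i)+g_i(\bar x_i)x_{i+1},\quad i=1,\dots,n,\qquad y=x_1, \tag{1}
$$
where $\bar x_i=(x_1,\dots,x_i)$, $x=\bar x_n$, and $x_{n+1}:=u$. The admissible input set is $\mathbb U=(u_{\min},u_{\max})$, with $u_{\min}<0<u_{\max}$.

**Assumption 1.** The reference $y_d$ is of class $\mathcal C^{n+1}$, and $r(t):=(y_d,\dot y_d,\dots,y_d^{(n+1)})$ is bounded on $[0,\infty)$.

**Assumption 2.** The functions $f_i$ and $g_i$ are known and smooth, and no $g_i$ vanishes.

*Remark 1.* Uniform upper and lower bounds on $|g_i|$ are also assumed in [1]. We do not need them.

**Problem 1 (Admissible tracking).** For the controller of [1] and initial errors in a compatible sublevel, show that the solution exists for all time, that $u$ stays in a compact subset of $\mathbb U$, and that $y-y_d\to0$ with all signals bounded.

## III. Analysis of the APC Framework

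We first recall the realization and the controller, then prove the tracking theorem. Subsections C and D are extensions and are not used in that proof.

### A. The Input Realization

For $p_1,p_2>0$ and an even integer $\gamma\ge2$, the APIR with command $u_c$ is
$$
\dot u=\mathcal G(u)u_c-\mathcal F(u), \tag{2}
$$
where
$$
\mathcal F(u)=p_1p_2u,\qquad
\mathcal G(u)=\begin{cases}p_1[1-(u/u_{\max})^\gamma],&u>0,\\ p_1[1-(u/u_{\min})^\gamma],&u\le0.\end{cases}
$$
On $\mathbb U$, the gain $\mathcal G$ is positive, and $\mathcal F/\mathcal G$ increases continuously and strictly from $-\infty$ to $+\infty$. Each $\xi>0$ therefore determines unique points $u_\xi^-<0<u_\xi^+$ of $\mathbb U$ with
$$
\mathcal F(u_\xi^\pm)=\pm\xi\,\mathcal G(u_\xi^\pm). \tag{3}
$$
Given $u(0)\in\mathbb U$, set
$$
\mathbb U_{\xi,0}=[a,b]:=\big[\min\{u(0),u_\xi^-\},\ \max\{u(0),u_\xi^+\}\big]\subset\mathbb U .
$$

### B. Output Tracking under APC Compatibility

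Fix gains $k_1,\dots,k_{n+1}>0$. Starting from $\eta_0=y_d$ and $g_0\varphi_0=0$, define
$$
\varphi_i=x_i-\eta_{i-1}\quad(1\le i\le n+1),\qquad
\eta_i=\frac{\dot\eta_{i-1}-f_i-g_{i-1}\varphi_{i-1}-k_i\varphi_i}{g_i}\quad(1\le i\le n), \tag{4}
$$
where dots denote derivatives along (1). The last error $\varphi_{n+1}=u-\eta_n$ is called $\varrho$ in [1]. Put
$$
\mathbf X=(\varphi_1,\dots,\varphi_{n+1}),\qquad \mathcal V=\tfrac12\|\mathbf X\|^2,\qquad \Omega_c=\{\mathbf X:\mathcal V\le c\}.
$$
By (4), $\eta_i$ is a smooth function of $\bar x_i$ and $y_d,\dots,y_d^{(i)}$. Solving $x_i=\varphi_i+\eta_{i-1}$ successively thus expresses $x$ as a globally defined smooth function of $(\mathbf X,r)$.

The command of [1] is
$$
u_c=\frac{\mathcal F(u)+\mathcal R(\mathbf X,u,t)}{\mathcal G(u)},\qquad
\mathcal R(\mathbf X,u,t):=\dot\eta_n-g_n\varphi_n-k_{n+1}\varphi_{n+1}. \tag{5}
$$
For fixed $(\mathbf X,t)$, the function $\mathcal R$ is **affine in $u$**, because $u$ enters $\dot\eta_n$ only through the term $(\partial\eta_n/\partial x_n)(f_n+g_nu)$.

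APC compatibility of a level $c>0$ requires that, for some $\xi>0$,
$$
|\mathcal F(w)+\mathcal R(\mathbf X,w,t)|\le\xi\,\mathcal G(w)
\qquad\text{for all }\mathbf X\in\Omega_c,\ w\in\mathbb U_{\xi,0},\ t\ge0. \tag{6}
$$
This is the condition $Q_c(\xi)\le\xi$ of [1]. The definition there also asks that $\eta_n|_{\mathbf X=0}$ stay in a compact subset of $\mathbb U$, which we do not need.

**Theorem 1 (Regional tracking with admissible input).** *Let Assumptions 1 and 2 hold, let $u(0)\in\mathbb U$ and $\mathcal V(0)\le c$, and suppose that (6) holds. Then the solution of (1), (2), (5) exists on $[0,\infty)$, the signals $x,\eta_i,\dot\eta_i,\dot u$ are bounded, and for all $t\ge0$,*
$$
u(t)\in\mathbb U_{\xi,0},\qquad |u_c(t)|\le\xi,\qquad
\|\mathbf X(t)\|\le\sqrt{2\mathcal V(0)}\,e^{-\vartheta_1t}, \tag{7}
$$
*where $\vartheta_1=\min_ik_i$. In particular, $y-y_d\to0$ and $u-\eta_n\to0$.*

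*Proof.* Let $[0,T)$ be the maximal interval of existence in the open set $\mathbb R^n\times\mathbb U$. There $\mathcal G(u)>0$, so (2) and (5) reduce to $\dot u=\mathcal R(\mathbf X,u,t)$.

*Step 1: The errors decay.* By (1), (4), and $\dot u=\mathcal R$,
$$
\dot\varphi_i=-g_{i-1}\varphi_{i-1}-k_i\varphi_i+g_i\varphi_{i+1},\qquad i=1,\dots,n+1, \tag{8}
$$
with the last term absent for $i=n+1$. Multiply by $\varphi_i$ and sum. The cross terms cancel, leaving
$$
\dot{\mathcal V}=-\sum_i k_i\varphi_i^2\le-2\vartheta_1\mathcal V. \tag{9}
$$
On $[0,T)$, this gives the decay estimate in (7) and $\mathbf X(t)\in\Omega_c$.

*Step 2: The input is confined.* Take $w=u_\xi^\pm$ in (6). By (3), the term $\mathcal F(w)$ already equals $\pm\xi\mathcal G(w)$, so
$$
\mathcal R(\mathbf X,u_\xi^+,t)\le0\le\mathcal R(\mathbf X,u_\xi^-,t)\qquad(\mathbf X\in\Omega_c,\ t\ge0). \tag{10}
$$
An affine function with these signs is nonincreasing. Hence $\dot u\le0$ whenever $u\ge u_\xi^+$, and $\dot u\ge0$ whenever $u\le u_\xi^-$.

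If $u(t_1)>b$, then $u$ would be nonincreasing from the last earlier time at which it equals $b$ until $t_1$, which is impossible. The same argument applies at $a$. Thus $u(t)\in[a,b]$ on $[0,T)$.

*Step 3: The solution is bounded and global.* The triple $(\mathbf X,u,r)$ now stays in a compact set. The signals $x,\eta_i,\dot\eta_i,\dot u$ are continuous functions of this triple, so they are bounded. Hence $(x,u)$ stays in a compact subset of $\mathbb R^n\times\mathbb U$, and $T=\infty$. Finally, (6) with $w=u(t)$ gives $|u_c(t)|\le\xi$. ∎

*Remark 2 (Two inequalities suffice).* Except in its last sentence, the proof uses (6) only through (10). If (10) alone is assumed, the theorem holds for every $u(0)\in\mathbb U$ with $\mathcal V(0)\le c$, with $|u_c|\le\xi$ replaced by boundedness of $u_c$. Boundedness follows from (5), since $\mathcal G$ has a positive minimum on $[a,b]$.

### C. Compatibility on Realized States

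Condition (6), as written in [1], lets $\mathbf X$ and $w$ vary independently. Along solutions they are linked by $w=\eta_n+\varphi_{n+1}$, and one may wish to impose compatibility only under this relation.

The resulting hypothesis is strictly weaker. For $\dot x=-2x+u$, $y_d=0$, and $k_1=1$, the slope of $\mathcal R$ in $u$ is $+1$, so (10), and hence (6), fails for every $c$. The restricted condition holds for small $c$ by continuity, since $u_c=0$ at the origin. A local version of Step 2 covers this weaker hypothesis.

**Proposition 2 (Restricted compatibility).** *Theorem 1 remains valid if (6) is assumed only for those triples that also satisfy $w=\eta_n+\varphi_{n+1}$.*

*Proof.* Steps 1 and 3 are unchanged. Suppose that $u$ leaves $[a,b]$, and let $t_0=\inf\{t:u(t)\notin[a,b]\}$. We treat the case $u(t_0)=b$; the case $u(t_0)=a$ follows by reversing signs. Then $u>b$ at times arbitrarily close to $t_0$ on the right, so $\dot u(t_0)\ge0$.

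Let $\hat{\mathbf X}=(\varphi_1,\dots,\varphi_n,b-\eta_n)$ be the error vector of the state $(x(t),b)$. Since $b\ge u_\xi^+$, we have $\mathcal F(b)\ge\xi\mathcal G(b)$. The hypothesis therefore gives
$$
\mathcal R(\hat{\mathbf X}(t),b,t)\le0\qquad\text{whenever }\hat{\mathbf X}(t)\in\Omega_c. \tag{11}
$$
At $t_0$ we have $\hat{\mathbf X}=\mathbf X$, so (11) forces $\dot u(t_0)=0$. Thus $\frac12\|\hat{\mathbf X}\|^2$ has the same value and derivative at $t_0$ as $\mathcal V$. By (9), either that value is less than $c$, or it equals $c$ and the derivative is negative. In both cases $\hat{\mathbf X}\in\Omega_c$ on some interval $[t_0,t_0+\delta]$.

On this interval, (11) and the affine form of $\mathcal R$ give
$$
\dot u=\mathcal R(\hat{\mathbf X},b,t)+\lambda(t)(u-b)\le\lambda(t)(u-b),
\qquad \lambda:=g_n\frac{\partial\eta_n}{\partial x_n}-k_{n+1}.
$$
So $(u-b)\exp(-\int_{t_0}^t\lambda)$ is nonincreasing and vanishes at $t_0$. Hence $u\le b$ on $[t_0,t_0+\delta]$, a contradiction. ∎

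### D. Input–Output Admissibility

We next recover [1, Theorem 5], in which the output must stay between $\underline y(t)$ and $\overline y(t)$.

**Assumption 3.** The functions $\alpha=y_d-\underline y$ and $\beta=\overline y-y_d$ are of class $\mathcal C^{n+1}$, are bounded together with their derivatives through order $n+1$, and satisfy $\alpha,\beta\ge\varepsilon_y>0$.

For $n\ge2$, the design of [1] uses
$$
z_1=\ln\frac{\beta(\alpha+\varphi_1)}{\alpha(\beta-\varphi_1)},\qquad
\eta_1=\frac{\dot y_d-f_1-(\psi+k_1z_1)/q}{g_1},
$$
where $q=\partial z_1/\partial\varphi_1>0$ and $\psi=\partial z_1/\partial t$ at fixed $\varphi_1$. In $\eta_2$, the term $g_1\varphi_1$ becomes $qg_1z_1$. The rest of (4) and (5) is retained, and now $\mathbf X=(z_1,\varphi_2,\dots,\varphi_{n+1})$.

**Corollary 1 (Output-constrained tracking).** *For this design, let Assumptions 1–3 hold, and let $\underline y(0)<y(0)<\overline y(0)$, $u(0)\in\mathbb U$, and $\mathcal V(0)\le c$. Suppose that (6) holds, or only its restriction in Proposition 2. Then the conclusions of Theorem 1 hold, and $\underline y(t)<y(t)<\overline y(t)$ for all $t\ge0$.*

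*Proof.* Take the maximal solution in the region where $u\in\mathbb U$ and $\underline y<y<\overline y$. Equation (8) holds with $(z_1,qg_1)$ in place of $(\varphi_1,g_1)$, and $\mathcal R$ is still affine in $u$. The proofs of decay and input confinement therefore apply unchanged.

For Step 3, append $\alpha$, $\beta$, and their derivatives to $r$. Inverting the logarithm gives
$$
y-\underline y=\frac{\alpha(\alpha+\beta)e^{z_1}}{\beta+\alpha e^{z_1}},\qquad
\overline y-y=\frac{\beta(\alpha+\beta)}{\beta+\alpha e^{z_1}},\qquad
y-y_d=\frac{\alpha\beta(e^{z_1}-1)}{\beta+\alpha e^{z_1}}.
$$
Since $z_1$ is bounded, both output margins are bounded away from zero. The signals are again continuous functions of $(\mathbf X,u,r)$ on a compact set, so Step 3 applies. The last formula shows that $z_1\to0$ implies $y-y_d\to0$. ∎

## IV. Numerical Example

The following example is solved in closed form. It shows that (6) can be satisfied and that the rate in (7) is sharp.

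Take $\dot x=u$, $y_d=0$, $\mathbb U=(-1,2)$, $\gamma=2$, and $p_1=p_2=k_1=k_2=1$. Then
$$
\eta_1=-x,\qquad \mathbf X=(x,\ x+u),\qquad \mathcal F(w)+\mathcal R(\mathbf X,w,t)=-\varphi_1-\varphi_2 .
$$
Choose $x(0)=1/6$, $u(0)=0$, $c=\mathcal V(0)=1/36$, and $\xi=1/2$. By (3), $|u_\xi^\pm|\le1/2$, so $\mathcal G\ge3/4$ on $\mathbb U_{\xi,0}$. For $\mathbf X\in\Omega_c$ and $w\in\mathbb U_{\xi,0}$,
$$
|\varphi_1+\varphi_2|\le2\sqrt c=\tfrac13<\tfrac38\le\xi\,\mathcal G(w).
$$
Thus (6) holds. Also $g_1=1$ and $\eta_1|_{\mathbf X=0}=0$, so all hypotheses of [1, Theorem 4] are met.

The closed loop is $\ddot x+2\dot x+2x=0$, which gives
$$
x(t)=\tfrac16e^{-t}(\cos t+\sin t),\qquad u(t)=-\tfrac13e^{-t}\sin t,\qquad
\|\mathbf X(t)\|=\sqrt{2\mathcal V(0)}\,e^{-t}.
$$
Here $\vartheta_1=1$, so the decay estimate in (7) is an equality. The estimate printed in [1], with $e^{-2\vartheta_1t}$ outside the square root, fails for every $t>0$. The rate $2\vartheta_1$ applies to $\mathcal V$ rather than to $\|\mathbf X\|$.

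## V. Conclusions

On a compatible sublevel, the APC tracking theorem follows from the standard backstepping identity and two sign conditions on an affine function. The command bound is a consequence of this argument, so neither an open-loop APIR theorem nor a command bootstrap is required. The argument extends to compatibility on realized states and to the output-constrained design. The cascaded magnitude–rate results of [1] are separate statements and are not treated here.
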